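# Semi-Supervised Learning with Support Isolation: Near-Optimal Error without Error Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-supervised learning in which a deterministic filter decides which instances receive labels, so that the labeled and unlabeled data occupy disjoint regions. For this problem, Xie, Sun and Li proved a pseudo-label error bound that grows exponentially with the number of self-training steps. We give an algorithm whose error has no such factor. If the classes are $c$-expanding and $\mu$-separated, its error is at most $(1+\xi)\frac{c}{c^2-1}\mu+\varepsilon$ for any fixed $\xi>0$, under every filter that passes enough of each class. Both this error and the required labeled mass are optimal up to a factor arbitrarily close to two. If the separation can be seen in a fixed number of unknown directions, the sample size has no explicit dependence on the dimension. The running time is then linear in the dimension, polynomial in the norm of the data, and quasi-polynomial in $1/\varepsilon$. The decision boundary may be nonlinear, and no parametric form is assumed for the classes.

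## 1 Introduction

In many applications an instance is labeled only after it passes a screening rule. A lender, for example, sees repayment only for the applicants it accepts. Xie, Sun and Li [1] call the resulting problem semi-supervised learning with *support isolation*. Reweighting is of no use here, because the rejected region contains no labels at all.

Their Small-Paced Self-Training moves the labels outward through a sequence of nearby component distributions, which they obtain from expansion and separation assumptions on the population. Their main result (Theorem 3.5 and Corollary 3.6 of [1]) bounds the error at step $t$ by

$$\Big(\frac{2}{1-\rho R}\Big)^{t}\Big(\alpha^*+\frac{4BR+\sqrt{2\log(2/\delta)}}{\sqrt n}\Big). \tag{1}$$

Here $1/R$ is the margin, $\rho<1/R$ is the shift per step, $\alpha^*$ is the best ramp loss on a component, and $\mathbb E\|X\|^2\le B^2$. The bound at least doubles at every step. It also presumes that the selected components satisfy conditions involving the unobserved labels, and that the nonconvex ramp loss is minimized exactly.

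Two lines of work give better dependence on $t$. Analyses of gradual domain adaptation give bounds that are linear in the length of a supplied path [3, 4]. Analyses of consistency regularization under expansion give bounds with no path at all [6, 7], but these hold for a global minimizer of a nonconvex objective and do not show how to find one. Such minimization is a real obstacle: for general distributions, even approximately minimizing the margin error of a halfspace takes time $2^{(BR)^{2-o(1)}}$ under the Exponential Time Hypothesis [8].

We show that expansion also makes the optimization tractable. Our algorithm takes its small steps in the space of projections, and it never trains on its own pseudo-labels. Our contributions are as follows.

1. We prove an end-to-end bound with no error accumulation, no component selection and no optimization oracle (Theorem 3.6). If one linear classifier has ramp loss $\alpha^*$ on the population, the exponential factor in (1) becomes $(1+\xi)\frac{c}{c-1}\cdot\frac{2}{2-rR}$, where the expansion radius $r$ plays the role of $\rho$. The running time is polynomial in $BR$ (Corollary 3.7). To our knowledge, no such guarantee was known for general expanding classes.
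2. We prove that the error and the labeled mass are nearly optimal, that the range $r<2/R$ cannot be enlarged, and that expansion and separation without further structure require exponentially many examples (Section 5).

## 2 Problem Setup

Let $P$ be a distribution of $(X,Y)$ on $\mathbb R^d\times\{\pm1\}$. Its class-conditional distributions are $P_y$, its class priors are $\pi_y\ge\pi_0>0$, and $\mathbb E\|X\|^2\le B^2$. The filter is an arbitrary unknown measurable function $g:\mathbb R^d\to\{0,1\}$. The learner sees independent copies of $(X,O)$, where $O=g(X)Y$, so $O=0$ marks a missing label.

We write $Err(f)=P(f(X)\ne Y)$. For a set $A$, we write $\mathcal N(A)$ for the set of points within distance $r$ of some point of $A$.

**Assumption 2.1 (Expansion [6, 1]).** For some $c>1$, each class $y$ and each Borel set $A$ with $P_y(A)\le1/2$ satisfy $P_y(\mathcal N(A))\ge\min\{cP_y(A),1\}$.

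**Assumption 2.2 (Separation in $k$ directions).** There are a matrix $W\in\mathbb R^{k\times d}$ with $\|W\|_{op}\le1$, closed sets $A_+,A_-\subseteq\mathbb R^k$, and $\tau>0$ such that

$$P(WX\notin A_Y)\le\alpha,\qquad P\big(\operatorname{dist}(WX,A_{-Y})\le(1+\tau)r\big)\le\mu .$$

The learner does not know $W$, $A_\pm$, $\alpha$ or $\mu$. Our bounds use the two quantities

$$K=\frac{c}{c^2-1},\qquad \Lambda=\min_{y=\pm1}\min\Big\{P(O=y),\frac{\pi_y}{c+1}\Big\}.$$

**Remark 2.3.** The $(r,\mu)$-separation of [1] corresponds to $k=d$, $W=I$, $A_y=\operatorname{supp}P_y$ and $\alpha=0$. By continuity of measure, the second probability above then tends to at most $\mu$ as $\tau\downarrow0$. So every population satisfying the standing assumptions of [1] satisfies ours, with an arbitrarily small increase in $\mu$. The parameter $k$ affects the cost of learning but not the error.

**Remark 2.4.** We bound the error on the whole population. If the unlabeled region is divided into components $Q^{(t)}$ of masses $q_t$, as in [1], then $\sum_tq_t\,Err(f,Q^{(t)})\le Err(f)$, however many components there are.

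## 3 Small-Paced Projection Search

Throughout, $k,c,\tau,\pi_0$ and an approximation parameter $\xi>0$ are fixed, and $C$ denotes constants that depend only on them. Except in the statements of Theorem 3.6 and Corollary 3.7 and the proof of the latter, we rescale so that $r=1$.

### 3.1 Small-Paced Projection Search Framework

The algorithm maintains a guess $U$ of $W$. It groups the examples by the value of $Ux$ and by the observed label, and compares the moments of each group with those of the whole sample. A discrepancy suggests a direction in which to move $U$. If no suggested move approaches $W$, then the residual $(W-U)X$ has nearly the same law in all groups, and we can replace it by a constant.

**Objective.** A *padded labeling* $S$ consists of closed sets $S_\pm$ and $\tilde S_\pm$ with $\mathcal N(S_y)\subseteq\tilde S_y$. Its classifier $f_S$ equals $+1$ on $S_+$ and $-1$ elsewhere. We say that $S$ *misses* $(x,o)$ if $o\neq0$ and $x\notin S_o$, or if $o=0$ and $x\notin S_+\cup S_-$. Define

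$$\ell(S;x,o)=\mathbb I[x\in\tilde S_+]+\mathbb I[x\in\tilde S_-]-1+c\,\mathbb I[S\text{ misses }(x,o)],\qquad L(S)=\mathbb E\,\ell(S;X,O).$$

A point outside both sets $\tilde S_\pm$ is missed, so $0\le\ell\le1+c$. The padded labeling $S^*$ with $S_y^*=\{x:Wx\in A_y\}$ and $\tilde S_y^*=\{x:\operatorname{dist}(Wx,A_y)\le1+\tau\}$ satisfies

$$L(S^*)\le\mu+c\alpha. \tag{2}$$

**Moment series.** We use power series $F(\theta)=\sum_{j=0}^D\langle F_j,\theta^{\otimes j}\rangle$ with symmetric tensor coefficients. Terms of degree above $D$ are discarded in products and quotients. Tensors carry the Frobenius norm, and $\|F\|=\sum_j\|F_j\|$. Then

$$\|FF'\|\le\|F\|\,\|F'\|,\qquad \|1/F\|\le\|F\|^D\ \text{ if }F_0=1, \tag{3}$$

where the second inequality follows from $1/F=\sum_{i\le D}(1-F)^i$. Put

$$\Phi_x=e^{\langle\theta,x\rangle},\qquad M_y=\mathbb E_{P_y}\Phi_X,\qquad h^y(x)=\Phi_x/M_y .$$

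The coefficients $h_j^y(x)$ are the Appell polynomials of $P_y$. All moments of $P_y$ are finite, as shown in Appendix A.2.

Given a sample $(x_i,o_i)_{i\le n}$, a *weighting* is a vector $\lambda\in[0,1]^n$. Its mass is $q(\lambda)=\frac1n\sum_i\lambda_i$, and its series is $M_\lambda=\sum_i\lambda_i\Phi_{x_i}/\sum_i\lambda_i$. We write $\hat M$ for the series of $\lambda_i\equiv1$, and $\hat M_y$ for that of $\lambda_i=\mathbb I[o_i=y]$.

**Groups.** Let $t=\tau/6$ and $\mathbb L=\frac{t}{2\sqrt k}\mathbb Z^k$. Let $\psi_z=\psi(\cdot-z)$, $z\in\mathbb L$, be the products of centered cubic B-splines on this lattice. They are nonnegative and sum to one, and $\psi_z$ vanishes outside the ball of radius $t$ about $z$.

For a matrix $U$ with $\|U\|_{op}\le1$, the *group* $G=(z,o)$ with center $z$ is the weighting

$$\lambda_i^G=\psi_z(Ux_i)\,\mathbb I[o_i=o].$$

Denote its mass by $q_G$ and its series by $M_G$. The masses sum to one. We call $G$ *heavy* if $q_G\ge\eta$.

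The *candidates* of $U$ are the padded labelings

$$S_y=\{x:\operatorname{dist}(Ux,Z_y)\le t\},\qquad \tilde S_y=\{x:\operatorname{dist}(Ux,Z_y)\le1+t\}, \tag{4}$$

where $Z_+$ and $Z_-$ range over the subsets of the centers of heavy groups, and $\operatorname{dist}(\cdot,\emptyset)=\infty$.

The *directions* of $U$ are the following unit vectors:

- a top eigenvector $u_0$ of the sample covariance matrix;
- for each heavy $G$ and each $1\le j\le D$, the left singular vectors with singular value at least $\beta$ of $(M_G/\hat M)_j$, viewed as a $d\times d^{j-1}$ matrix.

**Overall framework.** The parameters $D,\eta,\beta,\kappa,H_1$ are set in Section 4.

> **Algorithm 1: Small-Paced Projection Search**
>
> Draw two independent samples of size $n$. Steps 1–3 use the first.
>
> 1. Compute $J=\hat M_-/\hat M_+$. If $\|J_j\|\ge6H_1\sum_{i<j}\|J_i\|$ for some $1\le j\le D$, stop and return the classifier that predicts $-1$ exactly when $\langle J_j,(\Phi_x/\hat M_+)_j\rangle>\|J_j\|^2/2$.
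> 2. Grow a tree of depth $\lfloor k/\kappa^2\rfloor$ from the root $U=0$. The children of $U$ are $\Pi(U\pm\kappa e_lu^\top)$, for all $l\le k$ and all directions $u$ of $U$. Here $\Pi$ clips singular values at one.
> 3. List the candidates of all nodes.
> 4. Return $f_S$ for the listed $S$ with the least average loss on the second sample.

### 3.2 Theoretical Analysis

We state five lemmas and then combine them. Assumptions 2.1 and 2.2 are in force.

**Lemma 3.1.** *Every padded labeling satisfies $\min\{Err(f_S),\Lambda\}\le K\,L(S)$.*

So the observable loss controls the error on the rejected region as well. This is a two-sided version of the expansion argument of [6, 7]; counting both sides of the boundary gives the constant $K$. The proof is in Appendix A.1.

**Lemma 3.2.** *Let $\sigma=16/\ln\min\{c,2\}$. For every $p\ge2$ and every tensor $T$ of order $j\le D$,*

$$\|\langle T,h_j^y(X)\rangle\|_{L^p(P_y)}\le(\sigma p)^j\|T\| .$$

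The bound does not involve $d$. It will imply that a group can differ from its class in only a few directions. The proof is in Appendix A.2.

**Lemma 3.3.** *For every $s>0$ there are $D\ge2$ and $\zeta>0$, depending only on $k,s,\tau,\xi$, with the following property. Let $\nu_0$ be a law on $\mathbb R^k$ whose coordinates have $L^p$ norm at most $sp$ for all $p\ge2$. Then there is a probability vector $(w_a)_{a\in\mathbb L}$ such that*

$$w_a\le(1+\xi)\int\psi_a\,d\nu\quad\text{for all }a\in\mathbb L,$$

*for every law $\nu$ whose mixed moments of order at most $D$ are within $\zeta$ of those of $\nu_0$.*

This comparison is multiplicative, which is why the degree $D$ does not depend on the target accuracy. The proof is in Appendix A.3.

For the next two lemmas, suppose $\Lambda>\varepsilon$ and take the parameters of Section 4. Appendix B.1 defines an event $\mathcal E$ for the first sample and shows that it has probability at least $1-\delta/2$. Let $\bar x_y$ be the mean of $P_y$.

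**Lemma 3.4.** *On $\mathcal E$, if Step 1 returns a classifier, its error is at most $\varepsilon$. Otherwise $\|\bar x_+-\bar x_-\|\le H_2$, and $\|M_\lambda/\hat M\|\le H_2$ for every weighting of mass at least $\eta$.*

Thus either a polynomial already separates the classes, or every node has few directions. The proof is in Appendix B.2.

**Lemma 3.5.** *On $\mathcal E$, every node has at most $m$ heavy groups. If Step 1 does not stop, some listed candidate satisfies*

$$L(S)\le(1+\xi)(\mu+c\alpha)+(4+\xi+3c)\varepsilon_0 .$$

The proof is in Appendix B.3. We can now state the main result.

**Theorem 3.6.** *Fix $k,c,\tau,\pi_0,\xi$. There is a constant $C$ such that the following holds for all $d,B,r$, all $\varepsilon,\delta\in(0,0.1)$, and every filter. Suppose that Assumptions 2.1 and 2.2 hold, and run Algorithm 1 with*

$$n=\Big\lceil C\varepsilon^{-2}\big((1+B/r)\log(1/\varepsilon)\log(1/\delta)\big)^C\Big\rceil .$$

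*If the right side of (5) is less than $\Lambda$, then with probability at least $1-\delta$ the algorithm uses at most $d\,n^C\exp(\log^C(1/\varepsilon))$ operations and returns $f$ with*

$$Err(f)\le(1+\xi)\frac{c}{c^2-1}(\mu+c\alpha)+\varepsilon. \tag{5}$$

*Proof.* Condition on a first sample in $\mathcal E$. If Step 1 stops, apply Lemma 3.4. Otherwise the list has at most $\exp(\log^{C}(1/\varepsilon))$ members, by the count in Section 4. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the second sample estimates all their losses to within $\varepsilon_0$. By Lemma 3.5 and the choice of $\varepsilon_0$, the selected $S$ has

$$KL(S)\le(1+\xi)K(\mu+c\alpha)+K(6+\xi+3c)\varepsilon_0\le(1+\xi)K(\mu+c\alpha)+\varepsilon<\Lambda .$$

Lemma 3.1 now gives (5). The running time is computed in Section 4. □

For comparison with (1), recall the ramp loss $\ell_r(z)=\min\{\max\{1-z,0\},1\}$.

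**Corollary 3.7.** *Fix $c,\pi_0,\xi$ and the product $rR\in(0,2)$. Suppose that Assumption 2.1 holds and that some $f^*(x)=w^\top x+b$ with $\|w\|\le R$ has $\mathbb E\,\ell_r(Yf^*(X))\le\alpha^*$. Then the conclusion of Theorem 3.6 holds with $BR$ in place of $B/r$ and with*

$$Err(f)\le(1+\xi)\,\frac{c}{c-1}\cdot\frac{2\alpha^*}{2-rR}+\varepsilon,$$

*provided that this bound is less than $\Lambda$.*

*Proof.* Choose $\tau$ so that $\vartheta=(1+\tau)rR/2<1$. Take $k=1$, $W=w^\top/R$ and $A_y=\{z:y(Rz+b)\ge\vartheta\}$. Both events in Assumption 2.2 imply $Yf^*(X)\le\vartheta$, which has probability at most $\alpha^*/(1-\vartheta)$. Note that $K(1+c)=c/(c-1)$. Apply Theorem 3.6 with $\xi/2$ in place of $\xi$ and with $\tau$ sufficiently small. □

## 4 Implementation

**Parameter choice.** Take $D$ and $\zeta$ from Lemma 3.3 with $s=6\sigma/\sqrt{\pi_0}$. Let $\beta\in(0,1/3]$ be the constant, depending only on $k,s,D,\zeta$, that is fixed after (12) in Appendix B.3. Set

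$$\varepsilon_0=\frac{\varepsilon}{2+K(6+\xi+3c)},\qquad H=e(\sigma p)^D,\qquad m=4k+6\Big(1+\frac{4\sqrt k(H+1+t)}{t}\Big)^k,\qquad \eta=\frac{\varepsilon_0}{m},$$

$$H_1=H(3DH)^D,\qquad H_2=(7H_1)^{(D+1)(D+3)},\qquad \kappa=\beta/H_2 .$$

Since $Hm$ is polynomial in $p$, we can take $p=\lceil C\log(1/\varepsilon)\rceil\ge2$ with $He^{-p}\le\eta$. Then $H$, $H_1$, $H_2$, $m$, $1/\kappa$ and $\varepsilon/\eta$ are all at most $\log^C(1/\varepsilon)$.

**Running time.** We count real arithmetic operations and charge polynomial cost for a singular value decomposition. On $\mathcal E$, Lemmas 3.4 and 3.5 show that a node has at most $1+mD(H_2/\beta)^2$ directions and at most $4^m$ candidates. The depth is at most $k/\kappa^2$. Hence the tree and the list have size at most $\exp(\log^C(1/\varepsilon))$.

All tensors, directions and rows of $U$ live in the span of the first sample, which has dimension at most $n$. Projecting both samples onto this span costs $O(dn^2)$ operations. After that, each node and each candidate costs $n^{O(D)}\log^C(1/\varepsilon)$ operations. This gives the bound in Theorem 3.6.

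## 5 Lower Bounds

The following statements hold for all learners, including randomized ones with unlimited computation.

**Theorem 5.1.** *Let $c>1$, $0<K\mu\le1/(4c^2)$ and $0<\tau<\sqrt2-1$. Consider populations with balanced classes that satisfy Assumptions 2.1 and 2.2 with $k=d=2$, $W=I$ and $\alpha=0$. For every learner and every sample size:*

*(a) some such population and filter have $\Lambda=\frac1{2(c+1)}>K\mu$ and force expected error at least $K\mu/2$;*

*(b) some such population and filter have $P(O=+1)=P(O=-1)=K\mu/2$ and force expected error at least $(1-K\mu)/2$.*

For $\alpha=0$ and $\varepsilon\to0$, Theorem 3.6 is therefore within a factor $2(1+\xi)$ of optimal, both in its error and in the labeled mass it needs.

**Proposition 5.2.** *(a) If $rR=2$, every learner has expected error at least $1/8$ on some expanding population with $\alpha^*=0$ and labeled mass $3/8$ in each class.*

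*(b) With $k=d$, $c=2$, $\mu=\alpha=0$, $B=\sqrt2\,r$ and $\Lambda=1/6$, expected error below $1/24$ requires $e^{\Omega(d)}$ examples in the worst case.*

Part (a) shows that the range of $r$ in Corollary 3.7 is sharp. Part (b) shows that the constant $C$ in Theorem 3.6 must depend on $k$. Both results are proved in Appendix C.

## 6 Related Work

The recursion behind (1) comes from Kumar, Ma and Liang [2], who also showed that gradual self-training can incur exponential error growth. Later bounds are additive in the number of domains and the path length [3, 4]. Saberi et al. [5] remove error propagation under a compatibility condition, using a given sequence of domains and distributionally robust optimization over a known family.

Wei et al. [6] bound the error of a population minimizer of a consistency objective by $\max\{\frac c{c-1},2\}\mu$. Their $\mu$ is the consistency loss of the true classifier, so the constant is not directly comparable with $K$. The error bound in Corollary 3.7 has the same form as theirs. Cai et al. [7] extend the analysis to subpopulation shift and explicitly set optimization aside. The principle that expansion gives a bound with no dependence on a path is due to these works. We add an algorithm that attains such a bound, and lower bounds that nearly match it.

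Our search follows the iterative subspace approximation of Diakonikolas et al. [9], which collects directions from conditional moments, and the earlier idea of reducing dimension and averaging over the discarded directions [10]. These works assume Gaussian marginals. Recent work on multi-index models treats smooth and log-concave marginals [14, 15]. All of them use labels from the test distribution.

Appell polynomials were used as "adjusted polynomials" by Li and Liu [11] to cluster well-separated translates of a Poincaré distribution; see also [12]. Lemma 3.2 is an $L^p$ analogue of their variance bound for expansion at a fixed radius. Cao and Vempala [13] find a margin halfspace without labels under an affine product structure. Treating Frobenius-separated components as a separate case is common in mixture clustering [16]. Our inequality (9) is a form of resilience [17], and moment matching is a standard tool in learning theory [18].

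## 7 Conclusion

Under expansion and separation, learning with support isolation need not accumulate error. Nearly optimal error is attainable under an arbitrary filter, in time polynomial in the dimension when the classes separate in a fixed number of directions.

The result has limits. It concerns a new algorithm, and we make no new claim about the self-training procedure of [1]. The degree $D$ comes from a compactness argument and is not estimated. The sample size is a higher-degree polynomial in $BR$ than in (1), and we do not claim that the algorithm is practical. A running time fully polynomial in $1/\varepsilon$, and the last factor of two in the error, remain open.

## References

[1] Z. Xie, H. Sun, M. Li. Semi-Supervised Learning with Support Isolation by Small-Paced Self-Training. AAAI, 2023.

[2] A. Kumar, T. Ma, P. Liang. Understanding Self-Training for Gradual Domain Adaptation. ICML, 2020.

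[3] H. Wang, B. Li, H. Zhao. Understanding Gradual Domain Adaptation: Improved Analysis, Optimal Path and Beyond. ICML, 2022.

[4] Y. He, H. Wang, B. Li, H. Zhao. Gradual Domain Adaptation: Theory and Algorithms. JMLR 25, 2024.

[5] A. H. Saberi et al. Gradual Domain Adaptation via Manifold-Constrained Distributionally Robust Optimization. arXiv:2410.14061.

[6] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical Analysis of Self-Training with Deep Networks on Unlabeled Data. ICLR, 2021.

[7] T. Cai, R. Gao, J. D. Lee, Q. Lei. A Theory of Label Propagation for Subpopulation Shift. ICML, 2021.

[8] I. Diakonikolas, D. M. Kane, P. Manurangsi. Nearly Tight Bounds for Robust Proper Learning of Halfspaces with a Margin. NeurIPS, 2019.

[9] I. Diakonikolas, G. Iakovidis, D. M. Kane, N. Zarifis. Robust Learning of Multi-index Models via Iterative Subspace Approximation. arXiv:2502.09525.

[10] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic Proper Learning of Halfspaces under Gaussian Marginals. COLT, 2021.

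[11] J. Li, A. Liu. Clustering Mixtures with Almost Optimal Separation in Polynomial Time. arXiv:2112.00706.

[12] P. K. Kothari, J. Steinhardt. Better Agnostic Clustering via Relaxed Tensor Norms. arXiv:1711.07465.

[13] X. Cao, S. S. Vempala. Contrastive Moments: Unsupervised Halfspace Learning in Polynomial Time. arXiv:2311.01435.

[14] I. Diakonikolas, G. Iakovidis, D. M. Kane, M. Ma. Gaussian Partitioning for Reliable Learning of Multi-Index Models. arXiv:2611.05264.

[15] I. Diakonikolas, D. M. Kane, M. Ma. Robust Learning of Multi-Index Models under Logconcave Distributions via Weak Partial Learners. arXiv:2610.41961.

[16] A. Bakshi, P. Kothari, G. Rajendran, M. Tulsiani, A. Vijayaraghavan. Efficient Certificates of Anti-Concentration Beyond Gaussians. arXiv:2405.15084.

[17] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A Criterion for Learning in the Presence of Arbitrary Outliers. ITCS, 2018.

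[18] A. Gollakota, A. R. Klivans, P. K. Kothari. A Moment-Matching Approach to Testable Learning and a New Characterization of Rademacher Complexity. STOC, 2023.

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## A Proofs of the Population Lemmas

### A.1 Proof of Lemma 3.1

Fix a class $y$, and let $\Psi(a)=\min\{ca,\,1-(1-a)/c\}$. We claim that a closed set $A$ with $P_y(A)=a$ has $P_y(\mathcal N(A))\ge\Psi(a)$.

For $a\le1/2$ this follows directly from expansion. For $a>1/2$, the complement $A'$ of $\mathcal N(A)$ has mass below $1/2$, and $\mathcal N(A')$ is disjoint from $A$. Hence $\min\{cP_y(A'),1\}\le1-a<1$, which gives $P_y(A')\le(1-a)/c$.

Now put $a=P_y(S_y)$ and $a'=P_y(S_{-y})$, and let $u$ be the probability of a miss given $Y=y$. A point outside $S_+\cup S_-$ is missed, and so is a labeled point of class $y$ outside $S_y$. Therefore

$$a+a'+u\ge1,\qquad a+u\ge P(O=y)/\pi_y,\qquad a'+u\ge P_y(f_S(X)\ne y).$$

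The conditional loss $L_y=\mathbb E[\ell\mid Y=y]$ is at least $\Psi(a)+\Psi(a')-1+cu$. There are four cases, according to which term attains each minimum.

| $\Psi(a)$ | $\Psi(a')$ | Lower bound on $L_y$ |
|---|---|---|
| $1-(1-a)/c$ | $ca'$ | $c(a'+u)-(1-a)/c\ge(a'+u)/K$ |
| $ca$ | $1-(1-a')/c$ | $c(a+u)-(1-a')/c\ge(a+u)/K$ |
| $ca$ | $ca'$ | $c(a+a'+u)-1\ge1-1/c$ |
| $1-(1-a)/c$ | $1-(1-a')/c$ | $1-(1+u)/c+cu\ge1-1/c$ |

Since $K(1-1/c)=1/(c+1)$, every case gives $K\pi_yL_y\ge\min\{\pi_yP_y(f_S(X)\ne y),\Lambda\}$. Summing over $y$ proves the lemma. □

### A.2 Proof of Lemma 3.2

All expectations are under $P_y$, and we drop the superscript $y$. For continuous $f$, let $\operatorname{osc}f(x)=\sup_{\|z\|\le1}|f(x+z)-f(x)|$. We first show, by the classical level-set argument, that

$$\|f-\mathbb Ef\|_p\le\frac{\sigma p}{4}\|\operatorname{osc}f\|_p \tag{6}$$

whenever the right side is finite.

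Let $c_0=\min\{c,2\}$ and $\varphi=\min\{(f-\operatorname{med}f)_+,N\}$ for some $N>0$. For $v>0$, the set $\{\varphi>v\}$ has mass at most $1/2$, and its neighborhood lies in $\{\varphi+\operatorname{osc}f>v\}$. So the latter set has mass at least $c_0P_y(\varphi>v)$. Integrating against $pv^{p-1}dv$ gives

$$c_0^{1/p}\|\varphi\|_p\le\|\varphi\|_p+\|\operatorname{osc}f\|_p .$$

Hence $\|\varphi\|_p\le(p/\ln c_0)\|\operatorname{osc}f\|_p$. Let $N\to\infty$, repeat the argument for $-f$, and use $\|f-\mathbb Ef\|_p\le2\|f-\operatorname{med}f\|_p$. This proves (6). Taking $f(x)=\|x\|$ shows that all moments are finite, and that for every $p\ge2$,

$$\big\|\,\|X\|\,\big\|_p\le B/\sqrt{\pi_0}+\sigma p. \tag{7}$$

We now prove a stronger form of the lemma by induction on $j$. For every linear map $T$ from tensors of order $j$ to a Euclidean space, with Frobenius norm at most one, and for every $p\ge2$, we claim that

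$$\big\|\,\|Th_j(X)\|\,\big\|_p\le(\sigma p)^j .$$

The case $j=0$ holds because $h_0=1$. Let $j\ge1$. From $\mathbb Eh(X)=1$ we get $\mathbb Eh_j(X)=0$. We may assume that $T$ is symmetric in its input indices. The identity $h(x+z)=\Phi_zh(x)$ gives

$$Th_j(x+z)-Th_j(x)=\sum_{i=1}^j\frac1{i!}T\big(z^{\otimes i}\otimes h_{j-i}(x)\big).$$

Let $T^{(i)}$ be $T$ with $i$ input indices regarded as output indices. It has the same Frobenius norm. For $\|z\|\le1$, the Cauchy–Schwarz inequality bounds the norm of the sum by

$$\Omega(x)=\sum_{i=1}^j\|T^{(i)}h_{j-i}(x)\|/i!,$$

and the induction hypothesis gives $\|\Omega\|_p\le2(\sigma p)^{j-1}$.

If $T$ is scalar-valued, (6) with $p=2$ gives $\|Th_j\|_2\le(2\sigma)^j/2$. By homogeneity and summing squares over the output coordinates, the same $L^2$ bound holds for every $T$. Finally, apply (6) to $f=\|Th_j\|$, for which $\operatorname{osc}f\le\Omega$:

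$$\|f\|_p\le\mathbb Ef+\frac{\sigma p}4\cdot2(\sigma p)^{j-1}\le\frac{(2\sigma)^j}{2}+\frac{(\sigma p)^j}{2}\le(\sigma p)^j .\qquad\square$$

### A.3 Proof of Lemma 3.3

Let $\chi=\xi/(2+2\xi)$, and let $\mathcal K$ be the family of admissible laws $\nu_0$. This family is tight. Hence some finite $I\subset\mathbb L$ satisfies $\sum_{a\in I}\int\psi_a\,d\nu_0\ge1-\chi$ for all $\nu_0\in\mathcal K$.

We claim that for some $D$ and $\zeta$, the moment condition implies

$$\Big|\int\psi_a\,d\nu-\int\psi_a\,d\nu_0\Big|\le\chi/|I|\quad\text{for all }a\in I .$$

If not, there are violating pairs $(\nu^{(i)},\nu_0^{(i)})$ for $D=i$ and $\zeta=1/i$. Every fixed even moment is eventually bounded along both sequences. By tightness and uniform integrability, a subsequence converges weakly to a pair $(\nu,\nu_0)$ with identical moments, where $\nu_0\in\mathcal K$. A law in $\mathcal K$ has a finite moment generating function near zero, so it is determined by its moments. Thus $\nu=\nu_0$. This is a contradiction, since $I$ is finite and each $\psi_a$ is bounded and continuous.

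The numbers $(\int\psi_a\,d\nu_0-\chi/|I|)_+$, $a\in I$, are therefore at most $\int\psi_a\,d\nu$. Their sum is at least $1-2\chi=1/(1+\xi)$. Normalize them to obtain $w_a$, and set $w_a=0$ outside $I$. □

## B Proofs of the Sample Lemmas

### B.1 The event $\mathcal E$

Let $y_i$ be the true labels of the first sample. Put $\bar x=\mathbb EX$ and $M=\mathbb E\Phi_X$. For a moment series $F$, let $F^\circ=\Phi_{-\bar x}F$ be its centered version. The event $\mathcal E$ consists of four statements.

- **(E1)** For each $y$, each $1\le j\le D$ and each tensor $T$ with $\|T\|\le1$, we have $\frac1n\sum_{i:y_i=y}(|\langle T,h_j^y(x_i)\rangle|-H)_+\le2\eta$.
- **(E2)** $\|\hat M^\circ-M^\circ\|\le\beta$.
- **(E3)** For every $U$ with $\|U\|_{op}\le1$ and every group $G=(z,o)$, we have $|q_G-\mathbb E[\psi_z(UX)\mathbb I[O=o]]|\le\eta$.
- **(E4)** $\frac1n\sum_i\ell(S^*;x_i,o_i)\le\mu+c\alpha+\varepsilon_0$, and each label $\pm1$ is observed at least $\eta n$ times.

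We show that each statement fails with probability at most $\delta/8$ when $n$ is as in Theorem 3.6.

Let $\Xi_1,\dots,\Xi_n$ be independent copies of a Euclidean random vector $\Xi$, and let $\phi$ be 1-Lipschitz with $\phi(0)=0$. Symmetrization, the contraction principle and the Khintchine inequality [19] give, for $q\ge2$,

$$\Big\|\sup_{\|T\|\le1}\Big|\frac1n\sum_i\phi(\langle T,\Xi_i\rangle)-\mathbb E\phi(\langle T,\Xi\rangle)\Big|\Big\|_q\le4\sqrt{q/n}\;\big\|\,\|\Xi\|\,\big\|_q. \tag{8}$$

For (E1), take $\phi(v)=(|v|-H)_+$ and $\Xi=\mathbb I[Y=y]h_j^y(X)$. By Lemma 3.2,

$$\mathbb E\phi(\langle T,\Xi\rangle)\le\mathbb E|\langle T,\Xi\rangle|^p/H^{p-1}\le He^{-p}\le\eta .$$

For (E2), take $\phi(v)=v$ and $\Xi=(X-\bar x)^{\otimes j}/j!$. In both cases (3) and (7) give $\|\,\|\Xi\|\,\|_q\le(C(B+q))^C$. Markov's inequality with $q=\lceil\log(16D/\delta)\rceil$ then makes the deviations at most $\eta$ and $\beta/D$, respectively, with the required probability.

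For (E3), write $\psi(v)=\int e^{\mathrm i\langle\omega,v\rangle}\hat\psi(\omega)d\omega$. The function $\hat\psi$ is a multiple of a product of fourth powers of sinc functions, so $\int(1+\|\omega\|)|\hat\psi(\omega)|d\omega\le C$. For fixed $o$, the supremum of the deviation over $U$ and $z$ is at most

$$\int|\hat\psi(\omega)|\sup_{\|v\|\le\|\omega\|}\Big|\frac1n\sum_i\mathbb I[o_i=o]e^{\mathrm i\langle v,x_i\rangle}-\mathbb E\,\mathbb I[O=o]e^{\mathrm i\langle v,X\rangle}\Big|\,d\omega .$$

Apply (8) with $q=2$ and $\Xi=\|\omega\|\mathbb I[O=o]X$ to $\phi=\sin$ and $\phi=\cos-1$, and bound the constant term by its standard deviation. This shows that the integral has expectation at most $C(1+B)/\sqrt n$. Changing one example changes the supremum over $U$ and $z$ by at most $1/n$, so McDiarmid's inequality gives (E3).

Finally, (E4) follows from Hoeffding's inequality, (2), and $P(O=y)>\varepsilon\ge2\varepsilon_0$.

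We record one consequence of (E1). For a weighting $\lambda$ of mass at least $\eta$ and either class $y$,

$$\Big\|\frac1{nq(\lambda)}\sum_{i:y_i=y}\lambda_ih^y(x_i)\Big\|\le1+D(H+2)\le3DH. \tag{9}$$

Indeed, the constant term is at most one, and pairing any other coefficient with a unit tensor gives at most $H+2\eta/q(\lambda)$.

### B.2 Proof of Lemma 3.4

Let $\Gamma_y=\hat M_y/M_y$. By (E4), (9) and (3), we have $\|\Gamma_y\|\le3DH$ and $\|1/\Gamma_y\|\le(3DH)^D$.

For a fixed series $F$ and a symmetric unit tensor $T$ of order $j$, Lemma 3.2 applied term by term gives

$$\|\langle T,(h^y(X)F)_j\rangle\|_{L^p(P_y)}\le H\|F\|, \tag{10}$$

because contracting $T$ with $F_{j-i}$ leaves a tensor of norm at most $\|F_{j-i}\|$.

Suppose that Step 1 stops at order $j$. Let $T=J_j/\|J_j\|$ and $\varphi(x)=\langle T,(\Phi_x/\hat M_+)_j\rangle$. Let $J_{<j}$ be the part of $J$ of degree below $j$, and note that $\|J_{<j}\|\ge1$. We have

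$$\Phi_x/\hat M_+=h^+(x)/\Gamma_+=h^-(x)J/\Gamma_- .$$

The first identity and (10) give $\|\varphi\|_{L^p(P_+)}\le H_1\le\|J_j\|/6$. Since $h^-(x)/\Gamma_-$ has constant term one, the second identity gives

$$\varphi(x)-\|J_j\|=\langle T,(h^-(x)J_{<j}/\Gamma_-)_j\rangle .$$

By (10), this has $L^p(P_-)$ norm at most $H_1\|J_{<j}\|\le\|J_j\|/6$. By Markov's inequality, thresholding $\varphi$ at $\|J_j\|/2$ has error at most $3^{-p}\le\varepsilon$ on each class.

Suppose instead that Step 1 does not stop. Then $\|J\|\le(1+6H_1)^D\le(7H_1)^D$, so

$$\|M_-/M_+\|=\|J\Gamma_+/\Gamma_-\|\le(7H_1)^{D+2}.$$

The linear coefficient of $M_-/M_+$ is $\bar x_--\bar x_+$, which proves the bound on the means. For a weighting $\lambda$ of mass at least $\eta$,

$$\frac{M_\lambda}{M_+}=\frac1{nq(\lambda)}\Big(\sum_{i:y_i=+1}\lambda_ih^+(x_i)+\frac{M_-}{M_+}\sum_{i:y_i=-1}\lambda_ih^-(x_i)\Big).$$

By (9), this has norm at most $(7H_1)^{D+3}$. The same bound holds for $\hat M/M_+$. Dividing and using (3) gives $\|M_\lambda/\hat M\|\le H_2$. □

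### B.3 Proof of Lemma 3.5

**Step 1: few groups carry almost all the mass.** We have $h_1^y(x)=x-\bar x_y$. Apply (E1) with $j=1$ to each row of $U$. For all but at most $4k\eta n$ indices $i$, the point $Ux_i$ then lies in one of the two cubes of half-side $H+1$ centered at $U\bar x_\pm$.

At most $m-4k$ groups have their center within distance $t$ of these cubes. The other groups have total mass at most $4k\eta$. Hence there are at most $m$ heavy groups, and the groups that are not heavy have total mass at most $m\eta=\varepsilon_0$.

**Step 2: some node cannot be improved.** Call a node $U$ *stable* if every row $v$ of $V=W-U$ and every direction $u$ of $U$ satisfy $|\langle v,u\rangle|<\kappa$.

The map $\Pi$ is the Frobenius projection onto the unit ball of the operator norm. This ball is convex and contains $W$. So if $U$ is not stable, one of its moves $U'$ satisfies

$$\|W-U'\|_F^2\le\|V\|_F^2-2\kappa|\langle v,u\rangle|+\kappa^2\le\|V\|_F^2-\kappa^2 .$$

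Since $\|W\|_F^2\le k$, the tree contains a stable node. Fix such a node $U$, and note that $\|V\|_{op}\le2$.

**Step 3: the residual has light tails.** Let $\Sigma$ and $\hat\Sigma$ be the population and sample covariances. By (E2), $\|\hat\Sigma-\Sigma\|_{op}\le2\beta+\beta^2\le1$. With $\Delta=\bar x_+-\bar x_-$,

$$\Sigma=\sum_y\pi_y\operatorname{Cov}(P_y)+\pi_+\pi_-\Delta\Delta^\top .$$

Lemma 3.2 gives $\|\operatorname{Cov}(P_y)\|_{op}\le4\sigma^2$, and Lemma 3.4 gives $\|\Delta\|\le H_2$. So the top eigenvalue of $\hat\Sigma$ is at most $5\sigma^2+H_2^2$, and all others are at most $5\sigma^2$.

A row $v$ of $V$ has $\|v\|\le2$ and $|\langle v,u_0\rangle|<\kappa\le1/H_2$. Therefore

$$\pi_+\pi_-\langle v,\Delta\rangle^2\le v^\top\hat\Sigma v+4\le(5\sigma^2+1)+20\sigma^2+4\le26\sigma^2 .$$

As $\pi_+\pi_-\ge\pi_0/2$, we obtain $|\langle v,\Delta\rangle|\le8\sigma/\sqrt{\pi_0}$. For all $q\ge2$, Lemma 3.2 now gives

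$$\|\langle v,X-\bar x\rangle\|_q\le2\sigma q+8\sigma/\sqrt{\pi_0}\le sq .$$

Thus Lemma 3.3 applies to the law $\nu_0$ of $V(X-\bar x)$. Let $(w_a)$ be the resulting probability vector.

**Step 4: the residual has nearly the same moments in every heavy group.** For a series $F$, write $F^V$ for the series in $k$ variables obtained by substituting $\theta=V^\top\theta'$. Substitution respects products, and $\|F^V\|\le2^D\|F\|$.

Fix a heavy group $G$ and let $F=M_G/\hat M$, so that $\|F\|\le H_2$. For $j\ge1$, view $F_j$ as a matrix with singular values $s_l$ and left singular vectors $u_l$. For each row $v$ of $V$, split the sum below at $s_l=\beta$ and use stability:

$$\|v^\top F_j\|^2=\sum_ls_l^2\langle v,u_l\rangle^2\le\kappa^2H_2^2+4\beta^2=5\beta^2 .$$

Sum over the $k$ rows and apply $V$ to the remaining indices. This gives

$$\|(F-1)^V\|\le D2^D\sqrt{5k}\,\beta. \tag{11}$$

By Step 3, $\|(M^\circ)^V\|$ is bounded in terms of $k,s,D$ alone. By (E2), so is $\|(\hat M^\circ)^V\|$. The identity $M_G^\circ-M^\circ=(\hat M^\circ-M^\circ)+\hat M^\circ(F-1)$, together with (E2) and (11), yields

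$$\|(M_G^\circ-M^\circ)^V\|\le C_1\beta, \tag{12}$$

where $C_1$ depends only on $k,s,D$. We fix $\beta=\min\{1/3,\zeta/(D!\,C_1)\}$.

Let $\nu_G$ be the law of $V(x_i-\bar x)$ when $i$ is drawn with probability proportional to $\lambda_i^G$. By (12), its mixed moments up to order $D$ are within $\zeta$ of those of $\nu_0$. Lemma 3.3 gives, for every heavy $G$ and every $a\in\mathbb L$,

$$w_a\,q_G\le\frac{1+\xi}{n}\sum_i\lambda_i^G\,\psi_a\big(V(x_i-\bar x)\big). \tag{13}$$

**Step 5: replace the residual by a constant.** For $a\in\mathbb L$, let $S^a$ be the candidate (4) with

$$Z_y=\{\text{centers }z\text{ of heavy groups}:\ \operatorname{dist}(z+a+V\bar x,A_y)\le2t\}.$$

For a heavy group $G=(z,o)$, let $\bar\ell(a,G)$ be the supremum of $\ell(S^a;x,o)$ over all $x$ with $\|Ux-z\|\le t$. We claim that

$$\lambda_i^G\,\psi_a\big(V(x_i-\bar x)\big)>0\quad\Longrightarrow\quad\bar\ell(a,G)\le\ell(S^*;x_i,o_i). \tag{14}$$

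The hypothesis gives $o_i=o$ and $\|Wx_i-(z+a+V\bar x)\|\le2t$. Take any $x$ with $\|Ux-z\|\le t$.

- If $x_i\in S_y^*$, then $z\in Z_y$, so $x\in S_y^a$. Hence $S^a$ misses $(x,o)$ only if $S^*$ misses $(x_i,o)$.
- If $x\in\tilde S_y^a$, then $\operatorname{dist}(z,Z_y)\le1+2t$. So $\operatorname{dist}(z+a+V\bar x,A_y)\le1+4t$, and $\operatorname{dist}(Wx_i,A_y)\le1+6t=1+\tau$. Hence $x_i\in\tilde S_y^*$.

This proves (14). Multiply (13) by $\bar\ell(a,G)\ge0$, use (14), and sum over $a$ and the heavy groups. Since $\sum_a\psi_a=1$ and $\sum_G\lambda_i^G=1$, we get

$$\sum_aw_a\sum_{G\text{ heavy}}q_G\,\bar\ell(a,G)\le\frac{1+\xi}n\sum_i\ell(S^*;x_i,o_i)\le(1+\xi)(\mu+c\alpha+\varepsilon_0).$$

Choose an $a$ whose inner sum is at most the right side.

By (E3), a heavy group has population mass at most $q_G+\eta$. By (E3) and Step 1, the heavy groups have total population mass at least $1-2\varepsilon_0$. Since $\ell\le1+c$,

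$$L(S^a)\le\sum_{G\text{ heavy}}(q_G+\eta)\,\bar\ell(a,G)+2(1+c)\varepsilon_0\le(1+\xi)(\mu+c\alpha+\varepsilon_0)+3(1+c)\varepsilon_0 .\qquad\square$$

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.1

Let $b=K\mu$. The marginal distribution in the plane has the following atoms.

| Atoms | Positions | Mass of each |
|---|---|---|
| two hubs | $(\pm\sqrt2,0)$ | $(1-(2c-1)b)/2$ |
| four connectors | $(\pm1/\sqrt2,\pm1/\sqrt2)$ | $(c-1)b/2$ |
| two tails | $(0,\pm(\sqrt2+j))$, $j=0,1,\dots$ | $\frac b2(1-1/c)c^{-j}$ |

Each connector is at distance one from the hub on its side and from the first atom of one tail. Consecutive tail atoms are at distance one. All other distances are at least $\sqrt2$.

Consider any labeling in which each class consists of one *side* (a hub and its two connectors) and one tail. Each class has mass $1/2$.

*Expansion.* Since $b\le1/(4c^2)$, a hub has mass at least $3/8$. A subset of a class with conditional mass at most $1/2$ therefore omits the hub. Move each of its atoms one step toward the hub. A tail atom moves to an atom of $c$ times its mass, and distinct tail atoms have distinct images. The connectors move to the hub, whose mass is at least $c$ times their combined mass $(c-1)b$. This proves Assumption 2.1.

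*Separation.* The only atoms at distance less than $\sqrt2$ from the other class are the first atom of each tail and its neighboring connector of the opposite class. Their total mass is $b(1-1/c)+b(c-1)=\mu$. This proves Assumption 2.2 with $A_y=\operatorname{supp}P_y$.

For (a), let the filter pass exactly the two sides, and label the right side positive. The two ways of labeling the tails give the same law of $(X,O)$, and they disagree on mass $b$. On one of them the expected error is at least $b/2$. Here $P(O=y)=(1-b)/2$, so $\Lambda=\frac1{2(c+1)}>b$.

For (b), let the filter pass exactly the two tails, and label the upper tail positive. Each class has labeled mass $b/2$. The two ways of labeling the sides give the same law of $(X,O)$, and they disagree on mass $1-b$. □

### C.2 Proof of Proposition 5.2

(a) With $r=1$ and $R=2$, put masses $3/8,1/4,3/8$ at $-1,0,1$. The filter passes the outer points, which are labeled by their signs. For either label $y_0$ of the middle point, $f^*(x)=2x+y_0$ has zero ramp loss. Each class has diameter at most one, so expansion holds for every $c$. The two populations give the same observations and disagree on mass $1/4$.

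(b) Let $e_0$ be a unit vector. For large $d$, choose unit vectors $u_1,\dots,u_{2N}$ orthogonal to $e_0$, with $N=e^{\Omega(d)}$ and pairwise inner products at most $1/4$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Split the indices into $N$ pairs. Independently for each pair, give its two indices opposite labels $y_i$ in uniformly random order.

The classes are balanced. The distribution $P_y$ has mass $2/3$ at the hub $\sqrt2\,ye_0$. For each $i$ with $y_i=y$, it has mass $1/(6N)$ at the midpoint $(ye_0+u_i)/\sqrt2$ and mass $1/(6N)$ at the tip $\sqrt2\,u_i$. The filter passes only the hubs.

Each midpoint is at distance one from its hub and from its tip. The two classes are at distance at least $\sqrt2$, so $\mu=\alpha=0$ for $\tau<\sqrt2-1$. A subset of a class with mass at most $1/2$ omits the hub and so has mass at most $1/3$. If it contains a midpoint, its neighborhood contains the hub. Otherwise it consists of tips, and its neighborhood also contains their midpoints. So expansion holds with $c=2$, and $\Lambda=1/6$.

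With at most $N/2$ examples, at least half of the pairs have no observed midpoint. Given the sample, the order of the labels in each such pair is still uniform. The tips have total mass $1/6$, so the expected error, averaged over the random labeling, is at least $\frac16\cdot\frac12\cdot\frac12=\frac1{24}$. □
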